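# Robustness of the Shaping-for-Free Property of the Interleaved Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interleaved regulator (IEEE TSN Asynchronous Traffic Shaping) that restores the flows' contracts adds nothing to the worst-case delay of a FIFO system. Thomas and Le Boudec showed that an arbitrarily slight reordering can replace this shaping-for-free property with unbounded delays. We ask for which sources the property does survive slight reordering. We consider leaky-bucket contracts, and sources that also obey a second leaky bucket with a lower sustained rate. A *relay* is a sequence of bursts that each exhaust their contract and follow one another without gap or overlap. We prove that the delay stays bounded, under a small reordering and a small increase of the sustained rates, if and only if the number of bursts in a relay has a finite maximum $K$. A small reordering $d$ then costs at most $Kd$. We obtain two optimal thresholds for flows that share a contract with rate $r$ and a one-packet bucket, and whose sources can just send two packets in a row at that rate. A total sustained rate below $2r$ is always robust, and one of at least $10r/3$ allows unbounded delays under any positive reordering. Last, given leaky-bucket arrival curves at the input of one regulator, we prove that deciding whether its delay is bounded is PSPACE-complete. This holds even if all numbers are written in unary and all flows but one already meet their contracts.

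## I. Introduction

Time-sensitive networks must guarantee a latency bound to each flow. To keep bursts from growing from hop to hop, their switches can restore every flow to its contract. The interleaved regulator (IR) does this for many flows with a single FIFO queue [1], [2]. Its analysis rests on the shaping-for-free property: behind a FIFO system, it leaves the worst-case delay unchanged.

Thomas and Le Boudec [3] showed that little holds outside this context. Their adversary, Spring, drives the delay to infinity with three flows and an arbitrarily slight reordering. They deduce that no service curve explains the shaping-for-free property.

Spring asks a lot of the sources: each flow must sustain more than two thirds of its contract rate forever. A contract sized for a peak rate may be used much less than that. We therefore ask: *for which sources does the shaping-for-free property survive slight reordering, and what does the reordering cost?*

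We study leaky-bucket IRs whose sources also have a sustained rate below the contract rate. Our contributions are the following.

- We give a necessary and sufficient condition for the delay to stay bounded under a small reordering and a small increase of the sustained rates. Under this condition, the penalty of a small reordering is at most linear.
- For "two-packet" flows (Definition 3) with a common contract rate $r$, we show that the condition is a pinwheel-covering problem. The penalty can be finite and yet exponential in the number of flows.
- For the same flows, we prove that a total sustained rate below $2r$ is always robust, and that one of at least $10r/3$ never is. Both constants are optimal.
- We prove that deciding whether one IR has a bounded delay is PSPACE-complete in the strong sense. Unless NP = PSPACE, the obstacle found in [3] thus extends from service curves to every analysis with short, efficiently checkable certificates.

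Sections II to IV give the background, the related work and the model. Section V treats robustness, Section VI treats complexity, and Section VII concludes.

## II. Background

### A. Leaky Buckets and the Interleaved Regulator

Packets with dates $t_1\le t_2\le\dots$ and sizes $L_1,L_2,\dots$ obey the leaky-bucket curve $\gamma_{r,b}$ if and only if [2]

$$t_j-t_i\ \ge\ (L_i+\dots+L_j-b)/r\qquad\text{for all } i\le j. \tag{1}$$

An IR has a contract $\gamma_{r_f,b_f}$ for each flow $f$. Number the packets in their order of arrival. Packet $n$, of flow $f$, arrives at $B_n$ and leaves at [2]

$$D_n=\max\Big\{B_n,\ D_{n-1},\ \max_m\big(D_m+(X_{m,n}-b_f)/r_f\big)\Big\}. \tag{2}$$

Here $m$ ranges over the earlier packets of $f$, $X_{m,n}$ is the total size of the packets of $f$ with index in $[m,n]$, and $D_0=-\infty$.

### B. Pinwheel Covering

Given integer periods $a_f$, consider the words in which any two occurrences of the letter $f$ are at least $a_f$ positions apart. The periods are *coverable* if arbitrarily long such words exist. Deciding this is the pinwheel-covering problem [8], [9].

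## III. Related Work on the Stability of Interleaved Regulators

The shaping-for-free property is due to Specht and Samii [1] and, in its general form, to Le Boudec [2]. Unbounded delays were exhibited under nonideal clocks in [4] and after packet elimination in [5]. The closest work is [3], whose Spring is the prototype of our relays. These papers construct unstable examples but do not characterize the sources that admit one.

On the positive side, Jiang [6] bounds the delay of interleaved length-rate-quotient shapers, which coincide with (2) when every packet of $f$ has size $b_f$. His bound allows any reordering but requires the input rates $\rho_f$ to satisfy $\sum_f\rho_f/r_f\le1$. Lübeck et al. [7] show by simulation that enlarged contracts can defeat Spring.

Pinwheel covering was introduced by Kawamura and Soejima [8]. To our knowledge, it has not been linked to regulators. The optimal sufficient condition on $\sum 1/a_f$ is that it be at least $1.264\ldots$ [9], [10]. Used directly, this gives about $3.79r$ where we obtain $10r/3$. Our proof uses the rounding of periods to divisibility chains from [13], [14], and our extremal example adapts the doubling construction of [8].

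Pinwheel covering is NP-hard [11], and pinwheel scheduling was recently shown to be PSPACE-complete [12]. Through Theorem 1, hardness of covering would only reach the IR with a reordering that may be exponentially small. Theorem 4 therefore uses its own reduction, which keeps every number polynomial. Like [16], it starts from Orlin's periodic formulas [15].

Finally, our rounding of dates follows the digitization of timed automata [17]. Puri [18] showed that arbitrarily small perturbations can also accumulate in those systems.

## IV. System Model and Notations

A finite set $\mathcal F$ of flows crosses a lossless system $S$ and then an IR. The packet sizes of $f$ are the integers in $[L_f^{\min},L_f^{\max}]$, with $1\le L_f^{\min}\le L_f^{\max}\le b_f$. The source of $f$ obeys two curves: its contract $\gamma_{r_f,b_f}$, and a curve $\gamma_{\rho_f,c_f}$ with $0<\rho_f<r_f$ and $c_f\ge b_f$. We call $\rho_f$ the *sustained rate*.

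All parameters are rational. We fix a *tick* $\delta>0$ of which all the numbers $1/r_f$, $b_f/r_f$, $1/\rho_f$ and $c_f/\rho_f$ are integer multiples.

Packets are numbered in their order of arrival at the IR, and packet $n$ is emitted at $A_n$. Simultaneous dates are allowed. Fix $\Delta>0$ and $0\le d\le\Delta$. A trajectory is *acceptable* if the sources obey their curves, $S$ keeps the order within each flow, $(B_n)$ is nondecreasing, and

$$A_n\le B_n\le A_n+\Delta,\qquad A_n\ge A_m-d\quad\text{for all } m<n. \tag{3}$$

Thus $S$ delays a packet by at most $\Delta$, and a packet overtakes only packets emitted at most $d$ before it. The *penalty* of the reordering is

$$P(d)=\sup\,(D_n-A_n)-\Delta,$$

where the supremum is over all acceptable trajectories and all packets. The shaping-for-free property states that $P(0)=0$.

**Definition 1 (Robustness).** The flows are *robust* if there are $d>0$ and rates $\rho'_f>\rho_f$ such that $P(d)$ is finite when every $\rho_f$ is replaced by $\rho'_f$.

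The main text explains the ideas behind the results. Appendix B contains the proofs.

## V. Robustness of the Shaping-for-Free Property

### A. The Relay Criterion

A *leg* of flow $f$ is a run of consecutive packets of $f$ whose total size $X$ exceeds $b_f$. Its *work* is $\ell=(X-b_f)/r_f$, the least duration that the contract allows for it. A *chain* is a sequence of legs in which the last packet of each leg enters the IR ahead of the first packet of the next. Unfolding (2) gives the following formula.

**Lemma 1.** $D_n$ is the maximum of $B_n$ and of the quantities $B_m+\ell_1+\dots+\ell_k$ over all chains made of packets of index at most $n$. Here $m$ is the first packet of the chain and $\ell_1,\dots,\ell_k$ are the works of its legs.

**Definition 2 (Relay).** A *relay* is a sequence of legs, with emission dates for their packets, such that:

1. the packets of each flow, taken leg after leg, obey both source curves;
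2. each leg lasts exactly its work;
3. each leg starts at the date at which the previous one ends.

We denote by $K\in\{0,1,\dots,\infty\}$ the supremum of the number of legs in a relay.

The number $K$ depends on the sources and contracts, but not on $S$.

**Theorem 1 (Relay criterion).** In the model of Section IV:

1. If $K<\infty$, then $P(d)\le Kd$ whenever $d\le\delta/(K+1)$.
2. If $K=\infty$ and every sustained rate is increased, however little, then $P(d)=\infty$ for all $d>0$.
3. The flows are robust if and only if $K<\infty$.

*Intuition.* A leg that lasts exactly its work carries the delay of its first packet over to its last. Head-of-line blocking hands this delay to the next leg. If that leg was emitted $d$ early and then overtaken, the delay grows by $d$. An endless relay repeats this gain forever, and the slightly higher rates pay for the early emissions. If $K$ is finite, the adversary loses at least one tick in every $K+1$ legs, which erases the gains.

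A counting argument gives an explicit sufficient condition.

**Proposition 1.** Let

$$\theta_f=\frac{c_f-b_f}{r_f-\rho_f},\qquad \mu_f=\frac{\rho_f\theta_f}{b_f+r_f\theta_f},\qquad \mu=\sum_f\mu_f .$$

If $\mu<1$, then the flows are robust and $K\le\frac1{(1-\mu)\delta}\sum_f\mu_fc_f/\rho_f$.

### B. Two Optimal Load Thresholds

The flows of Spring send their packets in pairs. We now look at all flows of this kind.

**Definition 3.** A *two-packet flow* has packets of size $b_f$ only, and $c_f=(2-\rho_f/r_f)\,b_f$.

This is the smallest $c_f$ that lets two packets follow each other at the contract spacing $I_f=b_f/r_f$.

**Theorem 2 (Relays and pinwheel covering).** Consider two-packet flows with the same contract $\gamma_{r,b}$, and let $y_f=2r/\rho_f$. Then $K$ is the supremum of the lengths of the words in which the occurrences of each $f$ are at least $\lceil y_f\rceil$ apart. Hence the flows are robust if and only if the periods $\lceil y_f\rceil$ are not coverable.

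Suppose also that no $y_f$ is an integer. If $K<\infty$, then $(K-1)d\le P(d)\le Kd$ for all small enough $d$. If $K=\infty$, then $P(d)=\infty$ for all $d>0$.

Spring is the word $123123\cdots$. For example, three flows with sustained rate $0.7r$ are unstable for every $d>0$. Four flows with rates $0.9r$, $0.9r$, $0.6r$ and $0.3r$ carry more traffic. Yet their periods $(3,3,4,7)$ give $K=11$, so their penalty lies between $10d$ and $11d$ for small $d$.

The total load therefore does not decide robustness in general. The next theorem determines when it does.

**Theorem 3 (Load thresholds).** Consider two-packet flows with the same contract $\gamma_{r,b}$.

1. If $\sum_f\rho_f<2r$, the flows are robust.
2. If $\sum_f\rho_f\ge10r/3$, then $P(d)=\infty$ for all $d>0$.
3. Both constants are optimal. Three flows with rate $2r/3$ are not robust. For every $n\ge2$, there are $n$ robust flows with non-integer $y_f$ and $K=3\cdot2^{n-2}-1$, and their total sustained rate tends to $10r/3$ as $n\to\infty$.

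*Intuition.* Round each $y_f$ up, once to a power of two and once to three times a power of two. Each rounding is wasteful on values where the other is not. At load $10r/3$, one of the two leaves enough flows to cover every position. In the extremal example, each added flow is just too slow to appear twice in a relay.

Item 2 remains true for any larger bursts $c_f$, since these only add trajectories. The common contract, however, is needed.

**Proposition 2.** Two-packet flows $1,\dots,n$ with $I_{j+1}\ge3I_j$ for all $j<n$ are robust, whatever their sustained rates $\rho_j<r_j$.

## VI. Complexity of Bounding the Delay of the Interleaved Regulator

Theorem 1 concerns reordering that tends to zero. A designer also needs to know whether a given configuration has a delay bound. We consider two settings.

- In the *source setting*, the data are those of Section IV, including $\Delta$ and $d$.
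- In the *input setting*, the data are the packet sizes, the contracts, and one arrival curve $\gamma_{\rho_f,c_f}$ per flow at the input of the IR, with $\rho_f>0$ and $c_f\ge L_f^{\max}$. Nothing else is assumed. We then put $A_n=B_n$ and $\Delta=d=0$.

When a bound exists, one is easy to write down.

**Proposition 3.** In both settings, the worst-case delay inside the IR is either infinite or at most $G=\Delta+\max_fc_f/\rho_f$.

The difficulty is to tell which case holds. For a per-flow regulator, it suffices to compare $\rho_f$ with $r_f$.

**Theorem 4 (Complexity).** In both settings, deciding whether the delay is bounded is PSPACE-complete, with numbers in binary or in unary. Hardness holds with packets of size 1, $b_f=1$ and $\rho_f<r_f$. In the input setting, it holds even if the arrival curves force all flows but one to meet their contracts.

*Intuition.* We take the three flows of Spring and lower their sustained rate, so that each round leaves a gap. Short flows can fill this gap. Only the first long flow exceeds its contract, and its gain is cancelled when the gap is filled exactly. Filling too little or too much loses delay. A sequence of exact fillings is forced to simulate a polynomial-space computation, and a net gain occurs only when this computation accepts.

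Suppose that some analysis could certify every stable instance with an object of polynomial size that can be checked in polynomial time, such as a set of curves or the solution of a linear program. Theorem 4 would give NP = PSPACE. The same conclusion would follow if every unstable instance had a periodic adversary of polynomial size, as in Spring.

## VII. Conclusion

Whether a leaky-bucket IR tolerates slight reordering is decided by the relays of its sources. If they are bounded, shaping remains almost free. If they are not, arbitrarily small increases of the reordering and of the sustained rates make the delay unbounded. For two-packet flows with a common contract, the load alone decides exactly outside the interval $[2r,10r/3)$. For a given configuration, an exact test is PSPACE-complete, so efficient analyses should be expected to rely on sufficient conditions.

## Appendix A. Notations and Basic Facts for the Proofs

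We write $s_j$ and $t_j$ for the emission dates of the first and last packets of leg $j$, and $\ell_j$ for its work. Every work is a positive multiple of $\delta$. We use three facts about (1).

- **Deletion.** Deleting packets, or lengthening the gaps between consecutive packets, preserves (1).
- **Refill.** If several groups of packets each obey $\gamma_{r,b}$ and successive groups are at least $b/r$ apart, then their union obeys $\gamma_{r,b}$. This follows by adding the inequalities.
- **Rounding.** Rounding all dates down to multiples of $\delta$ preserves every inequality $t'-t\ge k\delta$ with $k\in\mathbb Z$. It therefore preserves both source curves.

**Lemma 2 (Pairs).** Let $0<g\le T$. Packets of size $b$ obey $\gamma_{b/T,\,(2-g/T)b}$ if and only if any $k+1\ge2$ consecutive packets span at least $g+(k-1)T$. A sequence of pairs, each spanning exactly $g$, obeys this curve if and only if successive pairs start at least $2T$ apart.

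*Proof.* The first claim is (1). In the second, necessity is the case $k=3$. For sufficiency, take two packets whose indices differ by $k$.

- If $k$ is even, they are at least $kT$ apart.
- If $k$ is odd and the earlier one opens a pair, they are at least $(k-1)T+g$ apart.
- If $k$ is odd and the earlier one closes a pair, they are at least $(k+1)T-g$ apart.

Each bound is at least $g+(k-1)T$. ∎

**Lemma 3 (Compression).** Take a relay with $k$ legs and $0<\eta\le\min(d,\delta)$. Move leg $j$ earlier by $(j-1)\eta$, for every $j$. If the new dates obey the source curves, possibly with increased sustained rates, then $P(d)\ge(k-1)\eta$ for these curves.

*Proof.* Number the packets leg after leg. Since all works are at least $\eta$, the new dates satisfy $s_j\ge s_1$ and, for $i<j$,

$$s_j-t_i=\sum_{i<l<j}\ell_l-(j-i)\eta\ \ge\ -\eta .$$

Hence $A_n\ge A_1$, and $A_n\ge A_m-\eta$ for $m<n$. The dates $B_n=\max(A_1+\Delta,\max_{m\le n}A_m)$ are nondecreasing and satisfy (3). The last packet has $A_n=A_1+\sum_j\ell_j-(k-1)\eta$, and Lemma 1 gives $D_n\ge A_1+\Delta+\sum_j\ell_j$. ∎

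## Appendix B. Formal Proofs

### A. Proof of Lemma 1

By (2), $D_n$ is at least each of the stated quantities.

Conversely, unfolding (2) writes $D_n$ as some $B_m$ plus a sum of terms $(X_{p_j,q_j}-b_f)/r_f$. Here $m\le p_1<q_1\le p_2<q_2\le\dots\le n$, and packets $p_j,q_j$ belong to a common flow $f$.

If $q_j=p_{j+1}$, merge the two intervals. The sum changes by $(b_f-L)/r_f\ge0$, where $L$ is the size of the shared packet. After all merges, delete the nonpositive terms. What remains is a chain or is empty. We conclude because $(B_n)$ is nondecreasing. ∎

### B. Proof of Theorem 1

*Item 1.* Take an acceptable trajectory, a packet $n$, and a chain with $k$ legs as in Lemma 1. Put $s_{k+1}=A_n$ and $e_j=\ell_j-(s_{j+1}-s_j)$. The contract gives $t_j-s_j\ge\ell_j$, and (3) gives $s_{j+1}\ge t_j-d$. Hence $e_j\le d$, and

$$B_m+\sum_j\ell_j-A_n\ \le\ \Delta+\sum_je_j. \tag{4}$$

Consider $K+1$ consecutive legs of the chain, renumbered from 1, and delete all other packets. Add $(j-1)d-s_1$ to the dates of leg $j$, then round down to multiples of $\delta$. The new dates obey the source curves and satisfy

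$$s'_1=0,\qquad t'_j-s'_j\ge\ell_j,\qquad s'_{j+1}\ge t'_j .$$

No relay has $K+1$ legs, so one of these inequalities is strict, by at least $\delta$. Therefore

$$\sum_{j=1}^{K+1}\ell_j+\delta\ \le\ t'_{K+1}\ \le\ t_{K+1}+Kd-s_1\ \le\ s_{K+2}-s_1+(K+1)d .$$

Any $K+1$ consecutive terms $e_j$ thus sum to at most $(K+1)d-\delta\le0$. Split the sum in (4) into such groups and at most $K$ remaining terms. It is at most $Kd$. Since also $B_n-A_n\le\Delta$, Lemma 1 gives $P(d)\le Kd$.

*Item 2.* A leg of $f$ in a relay satisfies $b_f+r_f\ell\le c_f+\rho_f\ell$, so $\delta\le\ell\le\theta_f$, with $\theta_f$ as in Proposition 1. Relays therefore have arbitrarily many legs if and only if they have arbitrarily long durations.

Let $i<j$ be successive legs of the same flow $f$ in a relay. The contract, applied to both legs together, gives $s_j-t_i\ge b_f/r_f$. If equality holds, their union lasts exactly its work. We can then merge them and delete the legs in between, which gives a relay of the same duration. Repeating this, we obtain relays with arbitrarily many legs in which always $s_j-t_i\ge b_f/r_f+\delta$.

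Compress such a relay as in Lemma 3. Any two legs $i<j$ of one flow have $j-i\ge2$, so before compression

$$s_j-t_i\ge(j-i-1)\delta\ge(j-i)\delta/2 .$$

Compression thus multiplies the distance between any two packets of a flow by at least $\kappa=1-2\eta/\delta$. Let $\rho'_f$ be the increased rates. Choose $0<\eta\le\min(d,\delta)$ so small that, for all $f$,

$$\kappa\ge\rho_f/\rho'_f\qquad\text{and}\qquad\kappa\,(b_f/r_f+\delta)\ge b_f/r_f .$$

By the first inequality, $f$ obeys $\gamma_{\rho'_f,c_f}$. By the second and the refill fact, it obeys its contract. Since $\eta$ does not depend on the relay, Lemma 3 gives $P(d)=\infty$.

*Item 3.* If $K=\infty$, item 2 excludes robustness. Let $K<\infty$. By item 1, it suffices to find rational rates $\rho'_f\in(\rho_f,r_f)$ that admit no relay with $K+1$ legs.

Otherwise, there are such relays, starting at date 0, for a sequence of rates that decreases to $(\rho_f)$. By the bound in item 2, their works are uniformly bounded. Only finitely many patterns of flows and packet sizes can then occur. Along a subsequence, the pattern is constant and the dates converge. The conditions of Definition 2 pass to the limit, which gives a relay with $K+1$ legs for the rates $\rho_f$. This is a contradiction. ∎

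### C. Proof of Proposition 1

A leg of $f$ in a relay has work $\ell\le\theta_f$ and size $X=b_f+r_f\ell$, so $\ell\le\mu_fX/\rho_f$. In a relay of duration $H$, flow $f$ emits at most $c_f+\rho_fH$. Summing the works gives $H\le\sum_f\mu_fc_f/\rho_f+\mu H$. The relay has at most $H/\delta$ legs, and Theorem 1 gives robustness. ∎

### D. Proof of Theorem 2

Let $I=b/r$ and $T_f=b/\rho_f>I$, and apply Lemma 2 with $g=I$. A leg with $k+1$ packets has work $kI$ and lasts at least $I+(k-1)T_f$. In a relay, this forces $k=1$.

A relay is therefore a word, with one pair in each slot of length $I$. By Lemma 2, its only constraint is that the pairs of $f$ start at least $2T_f=y_fI$ apart. With Theorem 1, this proves the first part.

Next, choose $0<\eta_0\le\delta$ such that $(\lfloor y_f\rfloor+1)(I-\eta_0)\ge y_fI$ for all $f$. Lemmas 2 and 3 give:

(∗) If a word of length $k$ keeps the occurrences of each $f$ more than $y_f$ apart, then $P(d)\ge(k-1)\min(d,\eta_0)$.

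When no $y_f$ is an integer, (∗) applies to every relay. With item 1 of Theorem 1, this proves the second part. ∎

### E. Proof of Theorem 3

*Item 1.* Here $\theta_f=b/r$ and $\mu_f=\rho_f/(2r)$, so Proposition 1 applies.

*Item 2.* We have $y_f>2$ and $\sum_f1/y_f\ge5/3$. Let $a'_f$ be the least power of two strictly above $y_f$. Let $a''_f$ be the least number $3\cdot2^k$, with $k\ge0$, strictly above $y_f$. For some $k\ge0$, one of two cases holds:

- $2\cdot2^k\le y_f<3\cdot2^k$. Then $a'_f=4\cdot2^k$ and $a''_f=3\cdot2^k$, so $2/a'_f+3/a''_f=3/(2\cdot2^k)$.
- $3\cdot2^k\le y_f<4\cdot2^k$. Then $a'_f=4\cdot2^k$ and $a''_f=6\cdot2^k$, so $2/a'_f+3/a''_f=1/2^k$.

In both cases $2/a'_f+3/a''_f\ge3/y_f$. Summing over the flows,

$$2\sum_f\frac1{a'_f}+3\sum_f\frac1{a''_f}\ \ge\ 5 .$$

One of the two families, say $(a_f)$, therefore has $\sum_f1/a_f\ge1$.

Process the flows by nondecreasing $a_f$, so that each period divides the next. At the turn of $f$, the integers not yet assigned form a union of residue classes modulo $a_f$. If any class remains, assign one to $f$. The assigned classes are disjoint and $\sum_f1/a_f\ge1$, so every integer is eventually assigned. We obtain an infinite word in which the occurrences of $f$ are at least $a_f>y_f$ apart. By (∗), $P(d)=\infty$.

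*Item 3.* For three flows with rate $2r/3$, the word $123123\cdots$ gives $K=\infty$.

For the other constant, let $a_1=a_2=3$ and $a_j=3\cdot2^{j-3}+1$ for $3\le j\le n$. Choose $y_j=a_j-1+1/n$, so that $\lceil y_j\rceil=a_j$. We show by induction that a valid word on the letters $1,\dots,j$ has length at most $K_j=3\cdot2^{j-2}-1$.

This is clear for $j=2$. For $j\ge3$, two successive occurrences of $j$ would enclose at least $a_j-1>K_{j-1}$ smaller letters, which is impossible. So $j$ occurs at most once, and the length is at most $2K_{j-1}+1=K_j$.

The words $u_2=12$ and $u_j=u_{j-1}\,j\,u_{j-1}$ attain the bound. In them, the letters 1 and 2 recur at distance 3, and a letter $i\ge3$ recurs at distance $K_i+1\ge a_i$. Finally,

$$\sum_j\frac{\rho_j}{r}=\sum_j\frac2{y_j}\ \longrightarrow\ 2+\frac23\sum_{i\ge0}2^{-i}=\frac{10}3\qquad(n\to\infty).\qquad∎$$

### F. Proof of Proposition 2

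As in the proof of Theorem 2, a leg of flow $j$ in a relay is a pair of duration $I_j$. We show by induction that relays of the flows $1,\dots,j$ last less than $3I_j$.

By Lemma 2, two legs of flow $j$ are separated by more than $I_j$. The smaller flows, if any, only form relays that last less than $3I_{j-1}\le I_j$. So flow $j$ occurs at most once, and the parts before and after it each last less than $I_j$. This completes the induction. Hence $K<\infty$, and Theorem 1 applies. ∎

### G. Proof of Proposition 3

Suppose $D_n-B_n>G$. By Lemma 1, some chain has $\Gamma=B_m+\sum_j\ell_j-B_n>G$. Keep the packets $m,\dots,n$ and repeat them with period $B_n-B_m+G$.

The emissions of successive copies are at least $\max_fc_f/\rho_f$ apart. In the source setting, this is also at least every $b_f/r_f$. By the refill fact, the new trajectory is acceptable. The copies of the chain form a longer chain, so the last packet of the $k$-th copy waits at least $k\Gamma-(k-1)G$. This tends to infinity. ∎

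### H. Proof of Theorem 4

**Membership.** Choose a tick $\delta$ of polynomial bit size that also divides $\Delta$ and $d$. Rounding all $A_n$ and $B_n$ down to ticks preserves acceptability. By Lemma 1, it changes each $D_n-B_n$ by less than $\delta$. By Proposition 3, the delay is thus unbounded if and only if some trajectory on ticks has $D_n-B_n>G$.

We may also assume that $B_{i+1}-B_i\le G$ for all $i$. Indeed, a longer gap can be shortened to $G$ by advancing all later packets. This preserves acceptability by the refill fact, and it decreases no delay by Lemma 1.

A nondeterministic machine guesses such a trajectory packet by packet, and stops when the delay exceeds $G$. It stores $D_n$, $\max_{m\le n}A_m$, and the last emission date of each flow. For each leaky bucket $\gamma_{r,b}$ of the sources and of the IR, it also stores the date $V$ at which the bucket is next full. A packet of size $L$ conforms at date $t$ if and only if $t\ge V+(L-b)/r$, and then $V$ becomes $\max(V,t)+L/r$.

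Dates are stored relative to $B_n$. Those below $B_n-\Delta$ can be raised to this value without effect. Polynomially many bits therefore suffice, and Savitch's theorem gives membership in PSPACE.

**An intermediate problem.** Consider agents $i$ with positive integer *weights* $w_i$ and *rests* $a_i$, an even target $h$, and one *marked* agent. A *roster* assigns to each day a set of agents of total weight exactly $h$, so that the days of agent $i$ are at least $a_i$ apart.

**Lemma 4.** Fix a language in PSPACE. From an input, one can construct in polynomial time such agents, with polynomially bounded numbers, so that:

- if the input is accepted, some infinite roster uses the marked agent infinitely often;
- if the input is rejected, every finite roster uses the marked agent at most three times.

*Proof.* *Formula.* Take a deterministic polynomial-space machine for the language. Encode its configurations as bit strings, with a bit $z$ that is true exactly in accepting configurations. A polynomial-size circuit maps every string with $z$ true to the initial configuration, and every other configuration to its successor. A rejecting configuration is its own successor.

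With variables for the gates, this step is expressed by a CNF formula $\Phi(x,x')$. Add the clause $z\vee\neg z$. Following [19], give each occurrence of a variable, primed or not, its own copy of that variable, and tie the unprimed copies by a cycle of implications. Each variable now occurs at most three times, counting both forms. If needed, add a unit clause on a new variable to make the number $N$ of clauses odd.

If the input is accepted, a periodic sequence $(x^q)$ satisfies every $\Phi(x^q,x^{q+1})$ and has $z$ true in $x^0$. If it is rejected and $\Phi(x^q,x^{q+1})$ holds on an interval of values of $q$, then $z$ is true in $x^q$ for at most one $q$ of this interval. Indeed, after such a $q$ the sequence follows the actual computation.

*Agents.* Associate with day $qN+c$, for $0\le c<N$, clause number $c$ of $\Phi(x^q,x^{q+1})$. These $N$ days form *block* $q$. A *choice* is a day together with a literal of its clause. Two choices on different days *clash* if their literals are complementary. Clashing days are less than $2N$ apart, and each choice clashes with at most two others.

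Write $p=5N=2k+1$. A *type* is a choice taken modulo shifts by $p$ days. Its *position* is its day modulo $p$. Each type $\tau$ *needs* a set $U_\tau$ of at most five of the following agents:

- for each $j\in\mathbb Z_p$, a *position agent* with rest $p$, needed by the types of position $j$;
- for each $j\in\mathbb Z_p$, a *link agent* with rest $k$, needed by the types of positions $j$ and $j+k$;
- for each clashing pair modulo shifts by $p$, a *clash agent* with rest $2N$, needed by its two types.

Number these agents $1,\dots,M$ and put

$$Z=M^6+1,\qquad w_i=\sum_{e=0}^5i^eZ^e,\qquad h=2+2\sum_{i\le M}w_i .$$

For each type $\tau$, add a *key agent* with rest 1 and weight $h-\sum_{i\in U_\tau}w_i$. Mark the key of the type that chooses the positive literal of the clause $z\vee\neg z$ in block 0.

Every key weighs more than $h/2$, and the other agents together weigh less than $h$. A set of weight $h$ thus contains exactly one key, say that of $\tau$, and its other agents weigh as much as $U_\tau$. The base-$Z$ digits of this weight are the cardinality and the first five power sums of the set. By Newton's identities, they determine a set of at most five elements. So the sets of weight $h$ are exactly the sets $U_\tau$ with their keys, and a roster is a sequence of types.

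*Accepted input.* On each day, choose a literal that is true in $(x^q)$, and take the marked type whenever possible. Position agents recur every $p$ days, and link agents alternately after $k$ and $k+1$ days. Since $p>4N$, two uses of a clash agent less than $2N$ apart would be a clashing pair of true literals, which is impossible. So we have a roster. The marked agent is used in every block whose number is a multiple of both 5 and the period of $(x^q)$.

*Rejected input.* Because of the position agents, any $p$ consecutive days have distinct positions. A roster with fewer than $2p$ days therefore uses the marked agent at most twice.

In a longer roster, the positions repeat with period $p$. Let $\pi(j)\in\mathbb Z_p$ be the residue of the days with position $j$. The link agent forces both cyclic distances between $\pi(j)$ and $\pi(j+k)$ to be at least $k$, so $\pi(j+k)-\pi(j)=\pm k$. The sign is the same for $j$ and $j+k$, since otherwise $\pi(j+2k)=\pi(j)$. As $k$ generates $\mathbb Z_p$, we get $\pi(j)=\pi(0)\pm j$ with a constant sign.

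After renumbering the days, and reversing the roster if needed, day $t$ has position $t\bmod p$. Each day now makes a choice, and the clash agents prevent clashes. The chosen literals thus extend to an assignment that satisfies every complete block. The marked agent appears in at most one complete block, and at most once in any block. There are at most two incomplete blocks, so it is used at most three times. ∎

**Hardness in the input setting.** Take the agents of Lemma 4, keys included. Let $W=\sum_iw_i$, $Q=4W\max_ia_i$ and $\epsilon=1/(8h+3)$. Create three *long* flows and one *short* flow per agent:

| Flow | $g_f$ | $2T_f$ | Value $v_f$ |
|---|---|---|---|
| $f_1$ | $Q$ | $3Q+h$ | $4h$ |
| $f_2,f_3$ | $Q$ | $3Q+h$ | $0$ |
| agent $i$ | $w_i$ | $3a_iQ$ | $-4w_i$, plus 1 if marked |

All packets have size 1. Flow $f$ has the arrival curve of Lemma 2 with parameters $g_f$ and $T_f$. Its contract has $b_f=1$ and spacing $1/r_f=I_f=g_f+\epsilon v_f>0$.

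All parameters are ratios of polynomially bounded integers. The numbers $g_f$ and $T_f$ are integers, with $T_f\ge g_f+2$ and $I_f<g_f+1$. In particular, $\rho_f<r_f$. Every flow except $f_1$ has $g_f\ge I_f$, so it meets its contract on arrival.

A *tiling* is a sequence of pairs that arrive end to end, in which each pair of $f$ spans exactly $g_f$ and the pairs of $f$ start at least $2T_f$ apart. Its *value* is the sum of the values of its pairs. By Lemma 2, a tiling is an acceptable input. Its total work exceeds its duration by $\epsilon$ times its value.

*Accepted input.* For each day of the infinite roster, place pairs of $f_1,f_2,f_3$ and then of the day's agents. Long flows recur every $3Q+h$, and the pairs of agent $i$ start at least $3a_iQ$ apart, so this is a tiling. A day has value 1 if it uses the marked agent, and 0 otherwise. By Lemma 1, the delay is unbounded.

*Rejected input.* We first show that every finite tiling has value at most $4h+3$. The long pairs cut the tiling into *holes*, which are possibly empty runs of short pairs. Three observations apply.

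1. No agent appears twice in a hole, because the first repetition would come within $W<3Q$. So each hole lasts at most $W$.
2. Any three consecutive long pairs belong to distinct flows, because $2Q+2W<3Q+h$.
3. Two pairs of agent $i$ lie at least $3a_i$ holes apart. Otherwise, their starts would be within $(3a_i-1)Q+3a_iW<3a_iQ$.

Call a *day* the stretch from the start of a pair of $f_1$ to the start of the next. By observation 2, it consists of three long pairs and three holes. It lasts at least $3Q+h$, so its agents weigh at least $h$. By observation 3, the days of agent $i$ are at least $a_i$ apart.

A run of days of weight exactly $h$ is therefore a roster, and has value at most 3 by Lemma 4. Any other day has value at most $-4+1=-3$. Together, the days have value at most 3. Outside the days, only the last pair of $f_1$ has a positive value. This proves the bound $4h+3$.

Now take any chain in any acceptable input. Shift its first arrival to 0 and round all dates down to integers. This preserves the arrival curves and does not lengthen the chain. Call a *defect* either a positive gap between successive legs, or a leg that is not a pair spanning exactly $g_f$. We bound the contribution of each defect to the total work minus the duration:

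- a gap contributes at most $-1$;
- a defective pair contributes at most $I_f-g_f-1\le4h\epsilon-1$;
- a leg with $k+1\ge3$ packets contributes at most $(I_f-g_f)+(k-1)(I_f-T_f)\le4h\epsilon-1$.

If there are $J$ defects, the rest of the chain forms at most $J+1$ tilings, by Lemma 2. The total work minus the duration is thus at most

$$(J+1)(4h+3)\epsilon+J(4h\epsilon-1)=(4h+3)\epsilon<1 .$$

By Lemma 1, the delay is less than 1.

**Hardness in the source setting.** Keep the same contracts and take $\Delta=d=1$. Give source $f$ the curve of Lemma 2 with parameters $g_f+1$ and $T_f$. Since $I_f<g_f+1\le T_f$, this curve implies the contract, and $c_f\ge b_f$.

Delays in $[0,1]$ shorten a span by at most 1. Every acceptable trajectory therefore obeys the input curves above, and a rejected input gives a bounded delay.

For an accepted input, use the same tiling. Emit the first packet of each pair one time unit before its arrival, and the second at its arrival. The sources obey their curves by Lemma 2. Condition (3) holds because $A_n\ge B_n-1\ge A_m-1$ for $m<n$. So the delay is unbounded.

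In both settings, the delay is unbounded exactly when the input is accepted. PSPACE is closed under complement, which completes the proof. ∎
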